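# A CHERNOFF THRESHOLD FOR THE CONSISTENCY OF BAYESIAN MIXTURES OF MARKOV CHAINS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Put a prior on the order of a finite-alphabet Markov chain, with polynomial, geometric or Poisson tails for example, and a fixed symmetric Dirichlet prior on each row of its transition matrix. We study the posterior when the data come from a hidden Markov source that has a positive hidden transition matrix, uses every letter and is not Markov of finite order. Let $\gamma$ be the exponential rate at which the conditional entropies of the source converge, and let $\chi$ be the Chernoff information rate between the source and the uniform i.i.d. process. If $\gamma>\chi$, the posterior is almost surely consistent in the $\bar d$-distance. If $\gamma<\chi$, it almost surely converges weakly to the point mass at the uniform i.i.d. process. Both cases occur with two hidden states; the case $\gamma=\chi$ is left open. We also find the exact logarithmic growth rates of the Bayesian and BIC order estimators for these sources, and show that the posterior at the BIC order is consistent for all of them.

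*Key words and phrases.* Bayesian consistency, order estimation, BIC, hidden Markov source, Chernoff information, Dirichlet environment.

## 1. Introduction

Let $A$ be an alphabet of $m$ letters, $2\le m<\infty$, and write $x_i^j$ for $x_i,\dots,x_j$. A transition matrix of order $k$ is a family $\theta=(\theta_v\colon v\in A^k)$ of distributions on $A$. If its entries are positive, it determines a stationary Markov chain $P_\theta$.

The usual prior $\Pi$ for a chain of unknown order draws the order $K$ from a distribution $\{p_k\}$. It then draws the rows $\theta_v$ independently from the Dirichlet distribution with parameters $(a,\dots,a)$. Throughout, $a>0$ is fixed, logarithms are natural, and

$$p_k>0\ \text{ for all }k\ge0,\qquad \limsup_{k\to\infty}\frac1k\log\log\frac1{p_k}\le0.\tag{1.1}$$

Let $M_k(x_1^n)$ be the prior average of $P_\theta(x_1^n)$ given $K=k$, and let $M=\sum p_kM_k$. Let $\mathrm{KT}_k$ be the same average as $M_k$, but with the first $k$ letters uniformly distributed. For $a=1/2$ this is the distribution of Krichevsky and Trofimov [13]. With $P_{\mathrm{ML}(k)}$ denoting the maximum likelihood of order $k$, the Bayesian and BIC order estimators are

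$$\hat k_{\mathrm{KT}}=\arg\max_k\,p_k\mathrm{KT}_k(x_1^n),\qquad \hat k_{\mathrm{BIC}}=\arg\max_{k<n}\Big(\log P_{\mathrm{ML}(k)}(x_1^n)-\frac{(m-1)m^k}2\log n\Big).$$

Csiszár and Shields [7] proved that $\hat k_{\mathrm{BIC}}$ is consistent for every irreducible Markov chain. They also proved that $\hat k_{\mathrm{KT}}$, with $a=1/2$ and slowly decreasing $p_k$, diverges for the uniform i.i.d. process $U$. They expected this failure to be isolated, but took it as a reason to doubt that BIC approximates the Bayesian procedure. Csiszár [6] showed that an $o(\log n)$ bound on the order removes it.

A main reason for allowing unbounded orders is that the source may have no finite order. Both estimators should then diverge, and what matters is whether the fitted process approaches the source. We show that in this setting the Bayesian failure is neither isolated nor confined to the order, and we locate its boundary.

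For a stationary process $Q$, let $h_k=H(X_{k+1}|X_1^k)$, and let $h=h(Q)=\lim h_k$ be the entropy rate. Let $\beta(g)$ be the variational distance between the joint law of $X_{-\infty}^0$ and $X_g^\infty$ and the product of their laws. We call $Q$ *regular* if it has three properties.

- **(R1)** All words have positive probability, and $C_0^{-1}\le Q(vw)/(Q(v)Q(w))\le C_0$ for some constant $C_0$ and all words $v,w$.
- **(R2)** $\beta(g)$ tends to $0$ exponentially fast.
- **(R3)** The limit $\gamma=-\lim k^{-1}\log(h_k-h)$ exists, and $0<\gamma<\infty$.

We prove in the Appendix that *every stationary finite-state hidden Markov source with a positive hidden transition matrix is regular, provided that it uses every letter and is not a Markov chain of finite order.*

For a regular process, put

$$\Lambda(s)=\lim_{k\to\infty}\frac1k\log\sum_{w\in A^k}Q(w)^s,\qquad \chi=\max_{0\le s\le1}\big[(1-s)\log m-\Lambda(s)\big].$$

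Thus $\chi$ is the Chernoff information rate [5] between $Q$ and $U$. Let $h^*=\Psi(ma+1)-\Psi(a+1)$, where $\Psi$ is the digamma function. This is the prior mean of the entropy of one row.

**THE THRESHOLD THEOREM.** *Let $Q$ be regular and assume (1.1). For $Q$-almost every $x$, the following hold for all $\varepsilon>0$ as $n\to\infty$.*

(a) *If $\gamma>\chi$, then $\Pi\big(\bar d(P_\theta,Q)<\varepsilon\,\big|\,x_1^n\big)\to1$.*

(b) *If $\gamma<\chi$, then for every word $w$,*

$$\Pi\big(|P_\theta(w)-U(w)|<\varepsilon,\ |h(P_\theta)-h^*|<\varepsilon\,\big|\,x_1^n\big)\to1.$$

(c) *For all values of $\gamma$ and $\chi$, $\Pi\big(\bar d(P_\theta,Q)<\varepsilon\,\big|\,K=\hat k_{\mathrm{BIC}},\,x_1^n\big)\to1$.*

Here $\bar d$ is Ornstein's distance. Convergence in $\bar d$ implies weak convergence and convergence of entropy rates [21].

As an example, take the Gilbert–Elliott source [11] whose two hidden states switch with probability $0.01$ and emit a one with probabilities $0.01$ and $0.04$. The Appendix shows that $\gamma<0.15$ and $\chi>0.18$. One letter in forty is a one, yet the posterior becomes certain that the long-run frequency of ones is close to $1/2$. For $a=1/2$ it also becomes certain that the entropy rate is close to $2\log2-1$. These are limit statements, and we make no claim about the sample size at which they take effect.

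The threshold comes from the growth rate of the order. Put

$$\kappa=\max_{0\le s\le1}\frac{1-s}{\gamma+\Lambda(s)}.\tag{1.2}$$

**THE ORDER GROWTH THEOREM.** *Let $Q$ be regular and assume (1.1). Almost surely:*

(a) *The posterior law of $K/\log n$ converges to the point mass at $\kappa$, and $\hat k_{\mathrm{KT}}/\log n\to\kappa$.*

(b) *$\log\big(Q(x_1^n)/M(x_1^n)\big)=n^{1-\gamma\kappa+o(1)}$.*

(c) *$\hat k_{\mathrm{BIC}}/\log n\to1/(\gamma+\log m)$.*

*The limits in (a) and (c) agree if and only if $\gamma\ge D(U\|Q)$, the divergence rate of $U$ from $Q$.*

So BIC approximates the Bayesian order, to first order, exactly when $\gamma\ge D(U\|Q)$. For $\chi<\gamma<D(U\|Q)$ the two procedures separate, but both learn the source. For $\gamma<\chi$ only BIC does.

Informally, when $m^k=n$, one more letter of memory saves about $ne^{-\gamma k}$ in code length. Its cost is roughly the number of contexts that occur in the sample, which is about $ne^{-\chi k}$. If $\gamma<\chi$, the order therefore keeps growing until the $am^{k+1}$ prior counts outnumber the $n$ observed ones.

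To draw conclusions from this, we must control the stationary distribution of a random matrix with very many rows. Fix $k$ and $x_1^n$. For $e\in A^{k+1}$, let $N_e$ be the number of occurrences of $e$ in $x_1^n$. For $v\in A^k$, let $N_v=\sum_bN_{vb}$ and

$$\rho(v)=\frac{N_v+ma}{(n-k)^++am^{k+1}}.$$

Let $\mathsf D$ be the law under which the rows $\theta_v$ are independent and Dirichlet with parameters $(a+N_{vb}\colon b\in A)$, and let $\mathsf E$ be its expectation. Let $\pi$ be the distribution of $k$-blocks under $P_\theta$.

**THE RATIO THEOREM.** *There are positive constants $c$ and $C$, depending only on $m$ and $a$, such that for all $k\ge1$, all $n$ and all $x_1^n$,*

$$\mathsf E\sum_{v\in A^k}\rho(v)\Big(\frac{\pi(v)}{\rho(v)}\Big)^{1+c}\le C.$$

The closest earlier work is the following.

1. Talata [23] studied order estimators for processes of infinite memory. He obtained upper bounds of order $\log n$, and lower bounds of that order when the continuity rate decays at a sufficiently fast exponential rate. The constants do not match. His exact asymptotics require superexponential decay and a penalty that is a power of $n$. Strelioff, Crutchfield and Hübler [22] applied Dirichlet mixtures of Markov chains to hidden Markov data numerically.

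2. Kontoyiannis [12] and Papageorgiou and Kontoyiannis [14] proved posterior consistency, including that of the entropy rate, for context trees of bounded depth when the source belongs to the model. Ryabko [15] introduced mixtures over all orders as universal codes. Part (b) of the order growth theorem gives the exact redundancy exponent of such a code on regular sources.

3. Inconsistent posteriors for independent data were exhibited by Diaconis and Freedman [8, 9] and by Barron, Schervish and Wasserman [2]. For i.i.d. data, Schwartz [19] showed that positive prior mass on divergence neighborhoods implies weak consistency. Our prior charges every divergence-rate neighborhood of $Q$, and weak consistency still fails when $\gamma<\chi$. The general theorem of Shalizi [20] for dependent data has additional sieve hypotheses.

4. The proof of the ratio theorem uses Sabot's time reversal lemma for Dirichlet environments and his method of bounding invariant measures by flows [16, 17]. Our way of escaping small traps is related to the acceleration used by Bouchet [4]. Those papers treat fixed weights on a lattice. We need uniformity over all the weights that a sample can produce.

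All our results also hold if the likelihood gives the first $k$ letters the uniform law, as in [7]. In that case $M_k=\mathrm{KT}_k$, the posterior given $K=k$ is $\mathsf D$, and Lemma 1 below is trivial. We do not settle the case $\gamma=\chi$, and we do not treat asymmetric Dirichlet priors.

The rest of the paper is arranged as follows.

1. Section 2 derives the threshold theorem from the other two theorems.
2. Section 3 proves the ratio theorem and a lemma on the initial block.
3. Section 4 proves the order growth theorem.
4. The Appendix verifies regularity for hidden Markov sources and treats the example.

## 2. Proof of the threshold theorem

The letters $c$ and $C$ denote positive constants that may change from line to line. We often omit the argument $x_1^n$. The following lemma, proved in Section 3.2, controls the effect of the stationary initial distribution on the likelihood.

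**LEMMA 1.** *Let $Q$ be regular. For almost every $x$ there is a constant $C$ such that, for all large $n$ and all $k$, the density of $\Pi(\cdot\,|K=k,x_1^n)$ with respect to $\mathsf D$ has second moment at most $C$, and*

$$(Cn)^{-1}\le M_k/\mathrm{KT}_k\le Cn.$$

We also use two standard facts. By Stirling's formula, the maximum of a multinomial likelihood based on $N\ge1$ observations is at most $(N+1)^C$ times its Dirichlet average. Hence, if $d_k$ is the number of $v\in A^k$ with $N_v>0$,

$$0\le\log P_{\mathrm{ML}(k)}-\log\mathrm{KT}_k\le k\log m+Cd_k\log(n+1).\tag{2.1}$$

Next, as in Barron [1], Markov's inequality and the Borel–Cantelli lemma show that, eventually almost surely,

$$\max_{k\le n}\mathrm{KT}_k\le n^3Q(x_1^n),\qquad \sum_kp_k\mathrm{KT}_k\le n^3Q(x_1^n).\tag{2.2}$$

Fix an $x$ that has the limiting block frequencies of $Q$, satisfies $-n^{-1}\log Q(x_1^n)\to h$, and satisfies the conclusions of Lemma 1, (2.2) and the order growth theorem. Almost every $x$ qualifies. Let $k=k_n$ be any sequence of orders, possibly depending on $x$. In the next two propositions, convergence is in probability under $\Pi(\cdot\,|K=k_n,x_1^n)$.

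**PROPOSITION 1.** *If $k_n\to\infty$ and $m^{k_n}\le n^{1-\delta}$ for some $\delta>0$, then $P_\theta\to Q$ weakly and $h(P_\theta)\to h$.*

**PROPOSITION 2.** *If $m^{k_n}/n\to\infty$, then $P_\theta\to U$ weakly and $h(P_\theta)\to h^*$.*

These imply the theorem. By (1.2), $\kappa\log m<1$ exactly when $\gamma>\chi$, and $\kappa\log m>1$ exactly when $\gamma<\chi$. In either case the posterior of $K$ concentrates on a range of orders covered by the corresponding proposition. The convergence is uniform over that range, since $k_n$ is arbitrary. The sequence $\hat k_{\mathrm{BIC}}$ is always covered by Proposition 1.

Finally, (R2) makes $Q$ weak Bernoulli and hence finitely determined; see [21], Chapter IV. This means that ergodic processes converging to $Q$ both weakly and in entropy rate also converge to it in $\bar d$.

### 2.1. Weak convergence

Let $\tilde{\mathsf E}$ be expectation under $\Pi(\cdot\,|K=k_n,x_1^n)$. Let $f_v$, $v\in A^k$, be functions of $\theta$ with values in $[0,1]$. Apply the Cauchy–Schwarz inequality with Lemma 1, and then Hölder's inequality with the ratio theorem. This gives

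$$\tilde{\mathsf E}\sum_v\pi(v)f_v\le C\Big(\mathsf E\sum_v\pi(v)f_v\Big)^{1/2}\le C\Big(\mathsf E\sum_v\rho(v)f_v\Big)^{c}.\tag{2.3}$$

Let $P^*$ denote $Q$ in Proposition 1 and $U$ in Proposition 2. The measure $\rho$ is a mixture of an empirical distribution and the uniform distribution. The weight of the uniform part tends to $0$ in the first case and to $1$ in the second. Thus $\rho\{v\colon v_1^j\in B\}\to P^*(B)$ for every $j$ and every $B\subset A^j$.

Take any subsequential limit of the law of $P_\theta$ on the compact set of stationary processes, and let $\bar P$ be its barycenter. By (2.3), $\bar P(B)\le CP^*(B)^c$ for all finite-dimensional sets $B$. The monotone class theorem extends this to all Borel sets.

So $\bar P$ is stationary and absolutely continuous with respect to the ergodic process $P^*$, which forces $\bar P=P^*$. An ergodic process is an extreme point of the stationary processes. The limit law is therefore the point mass at $P^*$.

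### 2.2. Convergence of entropy

We use the formula $h(P_\theta)=\sum_v\pi(v)H(\theta_v)$.

**PROOF OF PROPOSITION 1 COMPLETED.** Fix $j$. Let $q_v$ be the conditional law under $Q$ of the next letter, given the last $j$ letters of $v$. Let $\hat\theta_v(b)=N_{vb}/N_v$, defined arbitrarily if $N_v=0$. By (2.1) and (2.2), $\log P_{\mathrm{ML}(k)}\le-nh+o(n)$. Therefore

$$\sum_vN_vD(\hat\theta_v\|q_v)=\log P_{\mathrm{ML}(k)}-\sum_{t=k+1}^n\log Q(x_t|x_{t-j}^{t-1})\le n(h_j-h)+o(n).$$

The Dirichlet mean and variance give $\mathsf E\|\theta_v-\hat\theta_v\|_1\le C(1+N_v)^{-1/2}$. By Cauchy–Schwarz, the $\rho$-average of this bound is $O((m^k/n)^{1/2})$. Pinsker's inequality now yields

$$\limsup_n\ \mathsf E\sum_v\rho(v)\|\theta_v-q_v\|_1\le\sqrt{2(h_j-h)}.$$

By (2.3) and the uniform continuity of $H$,

$$\lim_{j\to\infty}\limsup_n\ \tilde{\mathsf E}\Big|h(P_\theta)-\sum_v\pi(v)H(q_v)\Big|=0.$$

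For fixed $j$, weak convergence shows that the last sum tends to $h_j$ in probability. Since $h_j\to h$, the proposition follows. □

**PROOF OF PROPOSITION 2 COMPLETED.** Fix $j$. Run the chain with matrix $\theta$ from the context $V_0=v$, and let $V_1,V_2,\dots$ be the successive contexts. Let $g_v$ be the conditional mean, given $\theta$, of $j^{-1}\sum_{i<j}H(\theta_{V_i})$. By stationarity, $h(P_\theta)=\sum_v\pi(v)g_v$.

Call $v$ good if, on every possible path from $v$, the contexts $V_0,\dots,V_{j-1}$ are distinct and have zero counts. A repetition is possible only if $v$ begins an eventually periodic sequence whose preperiod and period sum to at most $j$. The number of such $v$ is bounded in $k$. At most $jm^jn$ contexts lead to a context of positive count in fewer than $j$ steps. Hence the $\rho$-measure of the good contexts tends to $1$.

Let $v$ be good and let $\theta$ have law $\mathsf D$. Each $V_i$, $i<j$, is then a new context, chosen using only the rows at earlier contexts. So the rows $\theta_{V_i}$ are independent draws from the prior, and $\mathsf E|g_v-h^*|\le j^{-1/2}\log m$. By (2.3),

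$$\limsup_n\ \tilde{\mathsf E}|h(P_\theta)-h^*|\le Cj^{-c}.$$

Let $j\to\infty$. □

## 3. Proof of the ratio theorem

Until Section 3.2, constants depend only on $m$ and $a$. Regard $V=A^k$ as the vertex set of the de Bruijn graph. A word $e\in A^{k+1}$ is an edge from its first $k$ letters $e^-$ to its last $k$ letters $e^+$. We write $\theta_e$ for its transition probability. For a function $F$ on edges, put

$$\operatorname{div}F(v)=\sum_{e^-=v}F_e-\sum_{e^+=v}F_e.$$

We use the following result of Sabot ([16], Lemma 1; see also [18], Lemma 3).

**TIME REVERSAL LEMMA.** *Let $\alpha_e>0$ be weights on a finite strongly connected directed graph, with $\operatorname{div}\alpha=0$. Suppose the vectors $(\theta_e\colon e^-=v)$ are independent and Dirichlet with parameters $(\alpha_e\colon e^-=v)$. Let $\pi$ be the stationary distribution of $\theta$, and put $\check\theta_e=\pi(e^-)\theta_e/\pi(e^+)$. Then the vectors $(\check\theta_e\colon e^+=v)$ are independent and Dirichlet with parameters $(\alpha_e\colon e^+=v)$.*

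### 3.1. Flows and moments

Let $u$ be the uniform distribution on $V$.

**LEMMA 2.** *For every distribution $\mu$ on $V$ there are nonnegative edge functions $F^\mu$ and $\check F^\mu$ with divergences $\mu-u$ and $u-\mu$. Each has $\ell^2$-norm at most $4$ and maximum at most $4\|\mu\|_\infty^{1/2}$.*

**PROOF.** Start from a word with law $\mu$. Repeatedly delete its first letter and append an independent uniform letter, and let $\mu_j$ be the law after $j$ steps. Then $\mu_k=u$, so

$$F^\mu_e=\frac1m\sum_{j<k}\mu_j(e^-)$$

has divergence $\mu-u$.

Each value of $\mu_{j+1}$ is an average of values of $\mu_j$, and the last $j$ letters are uniform under $\mu_j$. Hence

$$\|\mu_j\|_\infty\le\min(\|\mu\|_\infty,m^{-j})\le\|\mu\|_\infty^{1/2}m^{-j/2}.$$

The $j$th term of $F^\mu$ also has $\ell^2$-norm at most $m^{-j/2}$. Both bounds follow, since $\sum_jm^{-j/2}<4$. Reading words backward gives $\check F^\mu$. □

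If $n>k$, the counts $N_e$ describe a path from $y=x_1^k$ to $z=x_{n-k+1}^n$. We close it with the flow $\varphi=F^{\delta_z}+\check F^{\delta_y}$. If $n\le k$, let $\varphi=0$. In both cases $\|\varphi\|_2\le8$, and the weights $\alpha_e=a+N_e+\varphi_e$ have zero divergence.

Let $\mathsf D'$ and $\mathsf E'$ denote the Dirichlet law and expectation with these weights. Let $\alpha(v)$ be the total weight leaving $v$, which is also the total weight entering $v$. Put

$$\zeta_e=\log\theta_e-\Psi(\alpha_e)+\Psi(\alpha(e^-)),\qquad \check\zeta_e=\log\check\theta_e-\Psi(\alpha_e)+\Psi(\alpha(e^+)).$$

Both have mean zero under $\mathsf D'$.

Let $T(b,t)=\log\Gamma(b+t)-\log\Gamma(b)-t\Psi(b)$. The formula for Dirichlet moments reads

$$\log\mathsf E'\exp\sum_e\xi_e\zeta_e=\sum_eT(\alpha_e,\xi_e)-\sum_vT\Big(\alpha(v),\sum_{e^-=v}\xi_e\Big).$$

We have $T\ge0$, and $T(b,t)\le\Psi'(a/2)t^2/2$ when $b$ and $b+t$ are at least $a/2$. By time reversal the same calculation applies to $\check\zeta$. Thus, if $\alpha_e+\xi_e\ge a/2$ for all $e$,

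$$\mathsf E'\exp\sum_e\xi_e\zeta_e\le e^{C\|\xi\|_2^2},\qquad \mathsf E'\exp\sum_e\xi_e\check\zeta_e\le e^{C\|\xi\|_2^2}.\tag{3.1}$$

The density of $\mathsf D$ with respect to $\mathsf D'$ is $\exp(-\sum\varphi_e\zeta_e)$ divided by its mean. That mean is at least $1$ by Jensen's inequality. Apply (3.1) with $\xi=-(1+a/16)\varphi$, and then Hölder's inequality. With $q_0=1+16/a$, we obtain

$$\mathsf EY\le C(\mathsf E'Y^{q_0})^{1/q_0}\qquad\text{for every }Y\ge0.\tag{3.2}$$

Define $W_v$ to be proportional to $\pi(v)e^{-\Psi(\alpha(v))}$, normalized so that $\sum_v\log W_v=0$. Then

$$\log W_{e^-}-\log W_{e^+}=\check\zeta_e-\zeta_e.\tag{3.3}$$

Multiplying by $F_e^\mu$ and summing over edges gives

$$\sum_v\mu(v)\log W_v=\sum_eF^\mu_e(\check\zeta_e-\zeta_e).$$

By Cauchy–Schwarz, Lemma 2 and (3.1), it follows that for real $q$,

$$\mathsf E'\prod_vW_v^{q\mu(v)}\le e^{Cq^2}\qquad\text{if }16|q|\,\|\mu\|_\infty^{1/2}\le a.\tag{3.4}$$

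Put $R_v=\pi(v)/\rho(v)$ and $\bar W=\sum_v\rho(v)W_v$. Since $e^{-1/b}\le e^{\Psi(b)}/b\le1$ and $\varphi$ is bounded, $e^{\Psi(\alpha(v))}$ is within constant factors of $N_v+ma$. Hence

$$cW_v/\bar W\le R_v\le CW_v/\bar W.\tag{3.5}$$

Take $\mu$ to be a point mass in (3.4), and use (3.2). For some $c_0\in(0,1]$ and all $v$, this gives the first two of the bounds

$$\mathsf EW_v^{c_0}\le C,\qquad \mathsf EW_v^{-c_0}\le C,\qquad \mathsf E\bar W^{-c_0}\le C.\tag{3.6}$$

The third follows from the second by Jensen's inequality.

Higher moments can be infinite at vertices on short cycles, where the chain may be trapped. We show that only boundedly many vertices are affected. Put $q=4q_0$, and fix an integer $r\ge(32q/a)^2$. Let $\mathscr P$ be the finite set of eventually periodic sequences whose preperiod and period sum to at most $r$. Call a word *free* if no member of $\mathscr P$ begins with it. At most $|\mathscr P|$ vertices are not free.

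**LEMMA 3.** *If $v$ is free, then $\mathsf EW_v^4\le C$. If $\|\rho\|_\infty\le1/r$, then $\mathsf E\bar W^{-4}\le C$.*

**PROOF.** The second assertion follows from (3.2), (3.4) and the inequality $\bar W\ge\prod_vW_v^{\rho(v)}$.

Let $v$ be free. Every path $v=v_0,\dots,v_{r-1}$ has distinct vertices. Otherwise, repeating a cycle of the path forever would spell a member of $\mathscr P$.

Every vertex has an outgoing edge with $\zeta_e\ge0$. Indeed, over these edges $\sum\theta_e=1$, while $\sum\exp(\mathsf E'\log\theta_e)\le1$. Follow such edges $e_1,\dots,e_{r-1}$ from $v$. By (3.3),

$$\log W_v\le\log W_{v_i}+\sum_{j\le i}\check\zeta_{e_j},\qquad0\le i<r.$$

Average over $i$ and exponentiate. The path depends on $\theta$, so we bound the result by a sum over all $m^{r-1}$ paths from $v$:

$$W_v^q\le\sum_{\text{paths}}\ \prod_{i=0}^{r-1}W_{v_i}^{q/r}\cdot\exp\Big(q\sum_{j=1}^{r-1}(1-j/r)\check\zeta_{e_j}\Big).$$

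In each term, the first factor has bounded second moment under $\mathsf D'$, by (3.4) with $\mu$ uniform on the path. The second factor has bounded second moment by (3.1). Thus $\mathsf E'W_v^q\le C$, and (3.2) finishes the proof. □

**PROOF OF THE RATIO THEOREM.** Take $c=c_0/4$, and let $S=\sum_{v\text{ free}}\rho(v)W_v^2$. Lemma 3 gives $\mathsf ES\le C$. By Jensen's inequality for $\pi$ and by (3.5),

$$\begin{aligned}\sum_v\rho(v)R_v^{1+c}=\sum_v\pi(v)R_v^c&\le\Big(\sum_{v\text{ free}}\pi(v)R_v\Big)^c+\sum_{v\text{ not free}}R_v^c\\&\le CS^c\bar W^{-2c}+C\sum_{v\text{ not free}}W_v^c\bar W^{-c}.\end{aligned}$$

The right side has boundedly many terms. Each has bounded expectation, by Cauchy–Schwarz and (3.6). □

### 3.2. Proof of Lemma 1

By Lemma 3 and (3.6), the variables $\bar W$ and $1/W_v$ are tight under $\mathsf D$, uniformly in $v,k,n$ and $x$. So (3.5) gives $\mathsf ER_v\ge c$ for all $v$. Lemma 3 and (3.5) also give $\mathsf ER_v^2\le C$ whenever $v$ is free and $\|\rho\|_\infty\le1/r$.

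The case $k=0$ is trivial. For $k\ge1$, let $B$ be the set of $v\in V$ that agree with $x$ in the first $\min(k,n)$ places. Put $Y=\pi(B)/\rho(B)$. Since $P_\theta(x_1^n)=\pi(B)\prod_e\theta_e^{N_e}$, the posterior density is $Y/\mathsf EY$, and

$$\frac{M_k}{\mathrm{KT}_k}=\frac{\rho(B)}{u(B)}\,\mathsf EY.$$

By the definition of $\rho$, the ratio $\rho(B)/u(B)$ lies between $(Cn)^{-1}$ and $Cn$. The variable $Y$ is an average of the $R_v$, $v\in B$, so $\mathsf EY\ge c$. It remains to bound $\mathsf EY^2$.

A regular process has no atoms. For almost every $x$ we can therefore choose $k_1$ such that $x_1^{k_1}$ is free and every $k_1$-block has probability less than $1/(4r)$. For large $n$, every $k_1$-block occurs at most $n/(4r)$ times in $x_1^n$. Also, the denominator of $\rho$ is then at least $n/2$ for all $k$.

It follows that for $k\ge k_1$ we have $\|\rho\|_\infty\le m^{-k}+1/(2r)\le1/r$, and all members of $B$ are free. Hence $\mathsf EY^2\le C$. For the finitely many $k<k_1$, use $Y\le1/\rho(B)$ and $\rho(B)\to Q(x_1^k)>0$. □

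## 4. Proof of the order growth theorem

In this section probabilities and expectations refer to $Q$, and constants may depend on $Q$. Put $Z_k(s)=\sum_{w\in A^k}Q(w)^s$. By (R1), $Z_{k+l}(s)/(Z_k(s)Z_l(s))$ lies between $C_0^{-s}$ and $C_0^s$. So the limit $\Lambda$ exists, and

$$|\log Z_k(s)-k\Lambda(s)|\le s\log C_0,\qquad0\le s\le1.\tag{4.1}$$

The function $\Lambda$ is continuous, convex and nonincreasing, with $\Lambda(0)=\log m$ and $\Lambda(1)=0$. By (R1), all conditional probabilities $Q(b|w)$ lie in $[\eta,1-\eta]$ for some $\eta>0$. Hence $Z_k(s)\ge(1-\eta)^{k(s-1)}$, and $\Lambda(s)>0$ for $s<1$.

For $\tau>0$, define

$$G(\tau)=\min_{0\le s\le1}\,[s+\tau\Lambda(s)].$$

This function is positive and continuous, and

$$G(\tau)<1-\gamma\tau\ \text{ for }\tau<\kappa,\qquad G(\kappa)=1-\gamma\kappa,\qquad G(\tau)>G(\kappa)\ \text{ for }\tau>\kappa.\tag{4.2}$$

The first two relations restate (1.2). For the third, let $s$ attain $G(\tau)$. If $s=1$, then $G(\tau)=1>G(\kappa)$. Otherwise $G(\tau)>s+\kappa\Lambda(s)\ge G(\kappa)$.

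Parts (a) and (b) of the theorem rest on three estimates.

**PROPOSITION 3.** *If $0<\tau<\kappa$, then eventually almost surely*

$$\sum_{k\le\tau\log n}p_k\mathrm{KT}_k\le\exp(-n^{G(\kappa)})\max_kp_k\mathrm{KT}_k.$$

**PROPOSITION 4.** *If $\varepsilon>0$, then eventually almost surely*

$$\max_kp_k\mathrm{KT}_k\ge Q(x_1^n)\exp(-n^{G(\kappa)+\varepsilon}).$$

**PROPOSITION 5.** *If $\tau>0$ and $\varepsilon>0$, then eventually almost surely*

$$\sum_{k\ge\tau\log n}p_k\mathrm{KT}_k\le Q(x_1^n)\exp(-n^{G(\tau)-\varepsilon}).$$

Indeed, fix $\delta>0$. By (4.2), the propositions show that the total of $p_k\mathrm{KT}_k$ over $|k/\log n-\kappa|>\delta$ is eventually at most $\exp(-n^c)$ times the largest term. Replacing $\mathrm{KT}_k$ by $M_k$ changes each term by a factor of at most $Cn$, by Lemma 1. This proves (a).

The upper bound in (b) follows from Proposition 4 and Lemma 1. For the lower bound, split the mixture at $\tau\log n$ with $\tau<\kappa$. Apply Proposition 3 and (2.2) to the first part, and Proposition 5 to the second. Then let $\tau\uparrow\kappa$. Part (c) is proved in Section 4.3.

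### 4.1. Proofs of Propositions 3 and 4

Put

$$L_k=\sum_{t=k+1}^n\log Q(x_t|x_{t-k}^{t-1}).$$

**LEMMA 4.** *Fix $s\in(0,1)$. Eventually almost surely, for all $0\le j\le k\le\log^2n$,*

$$|\log P_{\mathrm{ML}(k)}-L_k|+|\log\mathrm{KT}_k-L_k|\le n^se^{k\Lambda(s)}\log^5n,\tag{4.3}$$

$$L_k-L_j\ge cn(h_j-h_k)-\log^5n,\tag{4.4}$$

$$\log Q(x_1^n)-L_k\le\big(1+n(h_k-h)\big)\log^5n.\tag{4.5}$$

**PROOF.** We use the usual blocking device. Let $\ell=\lceil\log^3n\rceil$, and sort the windows $x_{t-k}^t$, $k<t\le n$, by the residue of $t$ modulo $\ell$. By (R2), for large $n$ the joint law of one class is within variational distance $n\beta(\ell-k)\le n^{-4}$ of the law of independent windows. There are at most $\log^8n$ choices of $j$, $k$ and the class. We may therefore use any estimate for a single class that fails with probability $O(n^{-4})$ under independence.

*Proof of (4.3).* Put $B=n^sZ_k(s)$, so that $B\ge n^s$. At most $B$ contexts $v\in A^k$ have $nQ(v)>1$. The number of windows in the class with any other context is binomial, with mean at most $B$. It exceeds $2B$ with probability at most $e^{-B/3}$. So we may assume that each class contains at most $3B$ distinct contexts, and then $d_k\le3\ell B$.

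For fixed $\theta$, consider the product over one class of the ratios $\theta(x_t|x_{t-k}^{t-1})/Q(x_t|x_{t-k}^{t-1})$. Under independence it has mean $1$. Its prior average is therefore at most $n^4$, except with probability $n^{-4}$. By the multinomial bound preceding (2.1), its maximum over $\theta$ is then at most $n^4(n+1)^{CB}$. Multiplying over the classes gives

$$0\le\log P_{\mathrm{ML}(k)}-L_k\le C\ell B\log n.$$

Together with (2.1) and (4.1), this proves (4.3).

*Proof of (4.4).* Put $f_t=\log\big[Q(x_t|x_{t-k}^{t-1})/Q(x_t|x_{t-j}^{t-1})\big]$. Then $|f_t|\le\log(1/\eta)$ and $Ee^{-f_t}=1$. Consequently

$$h_j-h_k=E(f_t+e^{-f_t}-1)\le CE(1-e^{-f_t/2})^2=2C(1-Ee^{-f_t/2}).$$

Apply Markov's inequality to $\exp(-\frac12\sum f_t)$. For a class of $n'$ independent windows it gives

$$\sum f_t\ge cn'(h_j-h_k)-8\log n,$$

except with probability $n^{-4}$. Sum over the classes and use $L_k-L_j\ge\sum_{t>k}f_t$.

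*Proof of (4.5).* For fixed $k$, the sequence $S_n=\log Q(x_1^n)-\log Q(x_1^k)-L_k$, $n\ge k$, is the log-likelihood ratio of $Q$ to its Markov approximation of order $k$. It is a submartingale with $ES_n\le n(h_k-h)$ and $Ee^{-S_n}=1$. Hence $ES_n^+\le1+n(h_k-h)$, and Doob's inequality gives

$$Q\Big(\max_{k\le n\le2^i}S_n>i^4\big(1+2^i(h_k-h)\big)\Big)\le i^{-4}.$$

These bounds are summable over $k\le i^2$ and $i\ge1$. Since $\log Q(x_1^n)-L_k\le S_n$, the Borel–Cantelli lemma gives (4.5). □

**PROOF OF PROPOSITION 3.** Choose $\tau'\in(\tau,\kappa)$. By (4.2) and continuity, there is an $s\in(0,1)$ with $s+\tau'\Lambda(s)<1-\gamma\tau'$. Let $k=\lceil\tau'\log n\rceil$. By (R3), uniformly in $j\le\tau\log n$,

$$n(h_j-h_k)\ge n^{1-\gamma\tau-o(1)}.$$

The errors in (4.3) at orders $j$ and $k$ are $o(n^{1-\gamma\tau'})$. By (1.1), $\log(1/p_k)\le n^{o(1)}$. Hence (4.4) gives

$$\log(p_k\mathrm{KT}_k)-\log\mathrm{KT}_j\ge n^{1-\gamma\tau-o(1)}.$$

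The proposition follows, since $1-\gamma\tau>G(\kappa)$ and $\sum p_j=1$. □

**PROOF OF PROPOSITION 4.** Take $k=\lceil\kappa\log n\rceil$, and choose $s\in(0,1)$ with $s+\kappa\Lambda(s)<G(\kappa)+\varepsilon$. By (R3), $n(h_k-h)=n^{G(\kappa)+o(1)}$. Now combine (4.3), (4.5) and (1.1). □

### 4.2. Proof of Proposition 5

The distribution $\mathrm{KT}_k$ predicts uniformly in a context that it has not seen before. In [7] this observation explains why high orders win when $Q=U$. For a regular source, it makes them lose an amount proportional to the number of distinct blocks.

By (R3), $Q\ne U$. These two ergodic processes are therefore mutually singular, and $\sum_{w\in A^j}(m^{-j}Q(w))^{1/2}\to0$. Using (R1), fix $j$ such that

$$\sum_{w\in A^j}\big(m^{-j}Q(w|y)\big)^{1/2}\le e^{-1}\qquad\text{for every word }y.\tag{4.6}$$

Put $l=\lceil\tau\log n\rceil-j$, and let $d$ be the number of distinct $l$-blocks in $x_1^{n-j}$.

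**LEMMA 5.** *Almost surely, $d\ge n^{G(\tau)-o(1)}$.*

**PROOF.** We first show that

$$\Sigma_n:=\sum_{w\in A^l}\min(1,nQ(w))\ge n^{G(\tau)-o(1)}.\tag{4.7}$$

Fix an integer $b\ge1$ and a distribution $\lambda$ on $A^b$. Consider the words made of $\lfloor l/b\rfloor$ blocks of length $b$, of a type tending to $\lambda$, followed by a fixed remainder. Count these words, and bound their probabilities from below by (R1). This gives

$$\liminf_n\frac{\log\Sigma_n}{\log n}\ge\min_{0\le s\le1}\Big[s+\frac\tau b\Big(H(\lambda)+s\sum_y\lambda(y)\log Q(y)\Big)\Big]-\frac\tau b\log C_0.$$

The bracket is concave in $\lambda$ and affine in $s$. By the minimax theorem, the maximum over $\lambda$ of its minimum is $\min_s[s+(\tau/b)\log Z_b(s)]$. Let $b\to\infty$ and use (4.1) to obtain (4.7).

As in Lemma 4, select at least $n/(2\ell)$ of the $l$-blocks of $x_1^{n-j}$, spaced $\ell$ apart. Up to an error of $n^{-4}$ in probability they are independent. Under independence, the expected number of distinct values is at least $\Sigma_n/(4\ell)$. Occupancy indicators are negatively associated and so obey the Chernoff bounds [10]. The number of distinct values is therefore at least $\Sigma_n/(8\ell)$, except with probability $\exp(-\Sigma_n/(32\ell))$. These probabilities are summable because $G(\tau)>0$. □

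**PROOF OF PROPOSITION 5 COMPLETED.** Fix $n$. Call a time $t\in[l,n-j]$ *new* if the $l$-block ending at $t$ has not ended at any earlier time. There are $d$ new times.

Let $t$ be new and let $k\ge l+j$. Each of the next $j$ letters either belongs to the initial $k$-block or has a context that contains the new $l$-block. Such a context has not occurred before. Hence, given $x_1^t$, the next $j$ letters are uniform under $\mathrm{KT}_k$. They are then also uniform under the measure $M'=\sum_{k\ge l+j}p_k\mathrm{KT}_k$.

The process $Y_t=(M'(x_1^t)/Q(x_1^t))^{1/2}$ is a supermartingale with $Y_0\le1$. At a new time, (4.6) gives the stronger bound

$$E(Y_{t+j}\mid x_1^t)\le e^{-1}Y_t.$$

Let $J_i$ be the number of new times congruent to $i$ modulo $j$. Conditioning successively along that residue class gives $E(Y_ne^{J_i})\le1$.

By Borel–Cantelli, eventually almost surely $Y_ne^{J_i}\le n^2$ for all $j$ residues. Some $J_i$ is at least $d/j$, so

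$$M'(x_1^n)\le n^4e^{-2d/j}Q(x_1^n).$$

Lemma 5 completes the proof. □

### 4.3. The BIC estimator

Put $\kappa_0=1/(\gamma+\log m)$, so that $1-\gamma\kappa_0=\kappa_0\log m$. Let $\mathrm{BIC}(k)$ denote the quantity maximized by $\hat k_{\mathrm{BIC}}$.

Let $0<\tau<\tau'<\kappa_0$. Choose $s>0$ with $s+\tau'\log m<1-\gamma\tau'$, and put $k=\lceil\tau'\log n\rceil$. By (4.3) and (4.4), uniformly in $j\le\tau\log n$,

$$\log P_{\mathrm{ML}(k)}-\log P_{\mathrm{ML}(j)}\ge n^{1-\gamma\tau-o(1)}.$$

This exceeds the penalty at order $k$. Hence $\hat k_{\mathrm{BIC}}>\tau\log n$ eventually almost surely.

In the other direction, (4.5) and the inequality $\log P_{\mathrm{ML}(k)}\ge L_k$ give

$$\mathrm{BIC}(\lceil\kappa_0\log n\rceil)\ge\log Q(x_1^n)-n^{\kappa_0\log m+o(1)}.$$

Inequality (2.14) of [7] states that, for $a=1/2$,

$$\log P_{\mathrm{ML}(k)}\le\log\mathrm{KT}_k+\frac{(m-1)m^k}2\log^+\frac n{m^k}+Cm^k.$$

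Fix $\tau>\kappa_0$ and use (2.2) with $a=1/2$. Eventually almost surely, for all $k$ with $\tau\log n\le k<n$,

$$\mathrm{BIC}(k)-\log Q(x_1^n)\le3\log n+Cm^k-\tfrac12m^k\min(\log n,k\log m)\le-n^{\tau\log m}.$$

None of these orders can be the maximizer. This proves (c).

Finally, by (1.2), $\kappa=\kappa_0$ exactly when $\Lambda(s)-\Lambda(0)\ge-s(\gamma+\log m)$ for all $s\in[0,1]$. By convexity, this is equivalent to $\Lambda'(0+)\ge-\gamma-\log m$. Divide (4.1) by $ks$, let $s\downarrow0$, and then let $k\to\infty$. The result is

$$\Lambda'(0+)=\lim_k\frac1k\sum_{w\in A^k}m^{-k}\log Q(w)=-\log m-D(U\|Q).$$

The condition is therefore $\gamma\ge D(U\|Q)$, and the order growth theorem is proved. □

## APPENDIX

Consider a stationary hidden Markov source with $d$ hidden states, transition matrix $T$ and stationary row vector $\nu$. Let $D_b$ be the diagonal matrix of the probabilities of emitting $b$. Put $T_b=TD_b$, and write $T_w=T_{w_1}\cdots T_{w_k}$ for a word $w$. Then $Q(w)=\nu T_w\mathbf 1$.

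**PROPOSITION A.1.** *If $T$ has positive entries, every letter has positive probability, and $Q$ is not a Markov chain of finite order, then $Q$ is regular.*

Exponential upper bounds for $h_k-h$ go back to Birch [3]. What we need in addition is the existence of an exact exponent.

**PROOF.** Write $Q(vw)$ as a sum over hidden paths. Replacing the factor $T_{ij}$ at the junction of $v$ and $w$ by $\nu_j$ gives $Q(v)Q(w)$. The ratios $T_{ij}/\nu_j$ are bounded away from zero and infinity, so (R1) holds. Property (R2) is inherited from the hidden chain.

For (R3), consider the conditional mutual information

$$J_k=I(X_{1-d}^0;X_{k+1}^{k+d}\mid X_1^k)=\sum_{i=0}^{d-1}(h_{k+i}-h_{k+i+d}).$$

Since $h_k-h_{k+1}\le J_k\le d(h_k-h)$, it suffices to show that $-k^{-1}\log J_k$ has a positive finite limit.

Choose a representation $Q(w)=\lambda B_w\mu$ of the smallest possible dimension. Here $\lambda$ is a row vector, $\mu$ is a column vector, and $B_w$ is a product of real matrices $B_b$. The dimension is at most $d$. By minimality, the rows $\lambda B_y$ span the whole space, and so do the columns $B_z\mu$.

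Words of length at most $d$ suffice for this, since the spans grow strictly with the length until they stabilize. Stationarity and the spanning property imply $\lambda\sum_bB_b=\lambda$ and $\sum_bB_b\mu=\mu$. So words of length exactly $d$ suffice. It follows that

$$\big(Q(ywz)\big)_{y,z\in A^d}=LB_wR,\tag{A.1}$$

where $L$ has full column rank, $R$ has full row rank, and neither depends on $w$.

Let $p(y,z)$ be a joint distribution on $A^d\times A^d$ with entries bounded away from zero. Its mutual information is within constant factors of $\sum(p(y,z)-p(y)p(z))^2$. This sum is in turn within constant factors of the sum of the squared $2\times2$ minors of $p$. Indeed, each difference $p(y,z)-p(y)p(z)$ is a sum of minors, and each minor is a Lipschitz function that vanishes on product distributions.

By (R1), this comparison applies uniformly in $w$ to $p(y,z)=Q(ywz)/Q(w)$. Let $B_w^{(2)}$ be the matrix of $2\times2$ minors of $B_w$. By the Cauchy–Binet formula it is multiplicative in $w$, and (A.1) gives

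$$J_k\asymp\sum_{w\in A^k}\frac{\|B_w^{(2)}\|^2}{Q(w)^3}.\tag{A.2}$$

Here the norm is the Frobenius norm, and $\asymp$ means equality up to factors bounded independently of $k$.

By (A.2) and (R1), $J_{k+l}\le CJ_kJ_l$. Also $J_k\to0$. Fekete's lemma shows that $-k^{-1}\log J_k$ has a limit $\gamma\in(0,\infty]$.

To see that $\gamma$ is finite, consider the positive linear map

$$\Phi(X)=\sum_bB_b^{(2)}X(B_b^{(2)})^{\mathsf T}$$

on symmetric matrices. If $\Phi$ were nilpotent, then $B_w^{(2)}$ would vanish for all long words. We would then have $h_k=h$ for large $k$, and $Q$ would be Markov. So $\Phi$ has spectral radius $\sigma>0$. By positivity, $\|\Phi^k\|=\|\Phi^k(I)\|$ in the operator norm. Hence (A.2) gives $J_k\ge c\operatorname{tr}\Phi^k(I)\ge c\sigma^k$. □

**PROPOSITION A.2.** *Let $A=\{0,1\}$. Let two hidden states switch with probability $q\in(0,1/2)$ and emit a one with probabilities $0.01$ and $0.04$. This source is regular. It has $\gamma<\chi$ for $q\le0.01$, and $\gamma>\chi$ for $q$ sufficiently close to $1/2$.*

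**PROOF.** Consecutive letters are correlated, so the representation by the matrices $T_b$ has the smallest possible dimension. Then $B_w^{(2)}=\det T_w\ne0$. By (A.2) the source is not Markov, and so it is regular.

Keep only the all-zero word in (A.2), and bound its probability by $1$. For $q\le0.01$ this gives

$$\gamma\le-2\log\big((1-2q)(0.99)(0.96)\big)<0.15.$$

The conditional probability of a one, given any past, is at most $0.04$. Hence $Z_k(1/2)\le(\sqrt{0.04}+\sqrt{0.96})^k$, and

$$\chi\ge\tfrac12\log2-\log\big(\sqrt{0.04}+\sqrt{0.96}\big)>0.18.$$

For the last assertion, note that $|\det T_w|\le(1-2q)^k$ and $Q(w)\ge100^{-k}$ for $w\in A^k$. By (A.2), $\gamma\to\infty$ as $q\uparrow1/2$, whereas $\chi\le\log2$. □

## REFERENCES

[1] BARRON, A. (1985). Logically smooth density estimation. Ph.D. dissertation, Stanford Univ.

[2] BARRON, A., SCHERVISH, M. J. and WASSERMAN, L. (1999). The consistency of posterior distributions in nonparametric problems. *Ann. Statist.* **27** 536–561.

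[3] BIRCH, J. J. (1962). Approximations for the entropy for functions of Markov chains. *Ann. Math. Statist.* **33** 930–938.

[4] BOUCHET, É. (2013). Sub-ballistic random walk in Dirichlet environment. *Electron. J. Probab.* **18**, no. 58.

[5] CHERNOFF, H. (1952). A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Ann. Math. Statist.* **23** 493–507.

[6] CSISZÁR, I. (2002). Large-scale typicality of Markov sample paths and consistency of MDL order estimators. *IEEE Trans. Inform. Theory* **48** 1616–1628.

[7] CSISZÁR, I. and SHIELDS, P. C. (2000). The consistency of the BIC Markov order estimator. *Ann. Statist.* **28** 1601–1619.

[8] DIACONIS, P. and FREEDMAN, D. (1986). On the consistency of Bayes estimates. *Ann. Statist.* **14** 1–26.

[9] DIACONIS, P. and FREEDMAN, D. (1993). Nonparametric binary regression: a Bayesian approach. *Ann. Statist.* **21** 2108–2137.

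[10] DUBHASHI, D. and RANJAN, D. (1998). Balls and bins: a study in negative dependence. *Random Structures Algorithms* **13** 99–124.

[11] ELLIOTT, E. O. (1963). Estimates of error rates for codes on burst-noise channels. *Bell System Tech. J.* **42** 1977–1997.

[12] KONTOYIANNIS, I. (2022). Context-tree weighting and Bayesian Context Trees: asymptotic and non-asymptotic justifications. arXiv:2211.02676.

[13] KRICHEVSKY, R. E. and TROFIMOV, V. K. (1981). The performance of universal encoding. *IEEE Trans. Inform. Theory* **27** 199–207.

[14] PAPAGEORGIOU, I. and KONTOYIANNIS, I. (2022). Truly Bayesian entropy estimation. arXiv:2212.06705.

[15] RYABKO, B. YA. (1984). Twice-universal coding. *Problems Inform. Transmission* **20** 173–177.

[16] SABOT, C. (2011). Random walks in random Dirichlet environment are transient in dimension $d\ge3$. *Probab. Theory Related Fields* **151** 297–317.

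[17] SABOT, C. (2013). Random Dirichlet environment viewed from the particle in dimension $d\ge3$. *Ann. Probab.* **41** 722–743.

[18] SABOT, C. and TOURNIER, L. (2017). Random walks in Dirichlet environment: an overview. *Ann. Fac. Sci. Toulouse Math.* **26** 463–509. Numbering as in arXiv:1601.08219.

[19] SCHWARTZ, L. (1965). On Bayes procedures. *Z. Wahrsch. Verw. Gebiete* **4** 10–26.

[20] SHALIZI, C. R. (2009). Dynamics of Bayesian updating with dependent data and misspecified models. *Electron. J. Stat.* **3** 1039–1074.

[21] SHIELDS, P. C. (1996). *The Ergodic Theory of Discrete Sample Paths.* Amer. Math. Soc., Providence, RI.

[22] STRELIOFF, C. C., CRUTCHFIELD, J. P. and HÜBLER, A. W. (2007). Inferring Markov chains: Bayesian estimation, model comparison, entropy rate, and out-of-class modeling. *Phys. Rev. E* **76** 011106.

[23] TALATA, Z. (2013). Divergence rates of Markov order estimators and their application to statistical estimation of stationary ergodic processes. *Bernoulli* **19** 846–885.
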